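# When Black-Box Retraining Matches Joint Learning to Defer: A Statistical Query Characterisation

Claude

*Autonomous unpublished manuscript*

## Abstract

In *learning to defer*, a rejector decides whether an input goes to a base classifier or to a costly expert. *Post-hoc* methods train the two components separately, and can therefore miss the best jointly chosen pair. We determine when retraining closes this gap, for learners that reach an arbitrary base class only through a black-box cost-sensitive trainer. The joint optimum can be matched to within $\varepsilon$, using polynomially many examples and training calls, *if and only if* the rejector class is agnostically learnable from statistical queries (SQ) under the given input distribution. The upper bound uses an ensemble of base models. The lower bound is worst-case over base classes and experts. It applies to learners with raw samples, unlimited computation and arbitrary outputs. If only one base model may be deployed and inputs are atomless, retraining once for each rejector in a cover is essentially optimal. Our estimator also gives a closure theorem: a Boolean function of one efficiently agnostically learnable class and constantly many efficiently agnostically SQ-learnable classes is efficiently agnostically learnable.

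## 1 Introduction

A classifier that can pass inputs to an expert need not be accurate everywhere. It should spend its capacity on the inputs it keeps, and the choice of which inputs to keep depends in turn on the classifier. This circularity motivates *joint* training of the classifier and the rejector [21, 26].

Narasimhan et al. [22] found that standard joint losses underfit when each deferral carries a fixed cost. They proposed *post-hoc* estimators, which freeze a base model and then correct a threshold or train a rejector. They also identified the weakness of this approach: the final system inherits the defects of the frozen model. Indeed, one round of staged training can fall short of the joint optimum even with infinite data [2].

The natural remedy is to retrain the base model, perhaps many times and with different weights [23]. Can some such procedure match joint training, and at what cost? We answer this for every rejector class and input distribution, in the worst case over base classes accessed through a black-box trainer. Our contributions are:

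(i) We show that, on atomless inputs, a learner that deploys a single base model needs about as many training calls as the *covering number* of the rejector class (§3.1, Theorem 1).

(ii) For unrestricted outputs, we show that the number of examples and calls is polynomially related to the *$L_1$ dimension* of the rejector class (Theorems 3 and 6). It is polynomial exactly when that class is agnostically SQ-learnable (Theorem 7).

(iii) We show that an efficient agnostic SQ learner for the rejectors, with any efficient cost-sensitive learner for the base class, attains the joint optimum in polynomial time (Theorem 6). This extends to cascades of constant depth and to Boolean compositions (Theorem 8).

(iv) For linear rejectors on Gaussian inputs in $\mathbb R^p$, we obtain costs $(1/\varepsilon)^{\Theta(p)}$ for a single model and $p^{\Theta(1/\varepsilon^2)}$ in general, for the ranges of $\varepsilon$ given in §5.

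SQ lower bounds usually constrain only SQ algorithms. Here the learner sees its data directly and can solve any optimisation problem over the rejectors. The SQ barrier arises because the base model is trained separately.

## 2 Background and Notation

### 2.1 Learning to Defer (L2D) Problem

An example is a triple $(x,y,m)$. The input $x$ lies in a standard Borel space $\mathcal X$, the label $y$ lies in $[L]$, and $m\in[0,1]$ is the expert's possibly random error. Let $D$ be the law of $x$. Inner products and $L_p$ norms of functions are taken under $D$.

A predictor $\bar h:\mathcal X\to[L]\cup\{\perp\}$ pays $\mathbf 1(\bar h(x)\ne y)$ when it predicts and $c_0+m$ when it defers, where $c_0\in[0,1]$ is the *fixed cost*. Its expected loss is $R_{c_0}(\bar h)$. A classifier $h\in\mathcal H$ and a rejector $r\in\mathcal R\subseteq\{0,1\}^{\mathcal X}$ define the predictor that defers if $r(x)=1$ and otherwise outputs $h(x)$. The *joint optimum* is

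$$\mathrm{OPT}_{c_0}=\inf_{h\in\mathcal H,\;r\in\mathcal R}R_{c_0}(h,r).$$

When $L=2$ we use labels $\pm1$.

### 2.2 Post-hoc Learners

A *fit* submits a finite list of inputs $x_i$ and cost vectors $w_i\in\mathbb R^L$ to a *trainer*. The trainer returns some $h\in\mathcal H$ minimising $\sum_i w_i(h(x_i))$. The list may have any length and may be synthetic. Returned models can be evaluated anywhere for free.

A *post-hoc learner* is a randomised algorithm that knows $\mathcal R$, $D$ and a bound $d\ge\max\{1,\log|\mathcal H|\}$. It draws $n$ examples and makes $T$ adaptive fits. It has unlimited computation and no other access to $\mathcal H$. This idealises two-stage training, alternating minimisation and boosting.

The learner is *$\varepsilon$-accurate at $c_0$* if its output has risk at most $\mathrm{OPT}_{c_0}+\varepsilon$ with probability at least $2/3$. This must hold for every such $\mathcal H$, every trainer and every distribution with marginal $D$. A *single-model* learner must also output a pair in $\mathcal H\times\mathcal R$.

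### 2.3 Complexity Measures for Rejectors

**Covering number.** $N(\varepsilon)$ is the size of the smallest subset of $\mathcal R$ that comes within $L_1$ distance $\varepsilon$ of every $r\in\mathcal R$.

**$L_1$ dimension.** $\mathrm{Dim}(\varepsilon)$ is the least dimension of a nonzero linear space $V\subseteq L_1(D)$ that comes within $L_1$ distance $\varepsilon$ of every $r\in\mathcal R$.

We have $\mathrm{Dim}\le N$, and the gap can be exponential. For example, the rejectors that depend only on one of $p$ equally likely categories have $\mathrm{Dim}(\varepsilon)\le p$ and $N(1/4)=2^{\Omega(p)}$.

**Statistical queries.** An SQ algorithm [15] learns about pairs $(x,b)$, with $b\in\{\pm1\}$, by submitting functions $\psi(x,b)\in[-1,1]$. It receives $\mathbb E\psi$ to within a tolerance $\tau$. It *agnostically learns* $\mathcal R$ under $D$ if, with probability at least $2/3$, it returns $f:\mathcal X\to\{\pm1\}$ satisfying

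$$\mathbb E[bf(x)]\ge\sup_{r\in\mathcal R}\mathbb E[b(2r(x)-1)]-\varepsilon .$$

This must hold for every law of $b$ given $x$ and all valid answers.

For classes indexed by a size parameter $p$, such a learner is *efficient* if $1/\tau$ and its running time are polynomial in $p$ and $1/\varepsilon$. The time includes evaluating its queries and its output.

An *efficient cost-sensitive learner* for $\mathcal H$ receives i.i.d. pairs $(x,w)$ with $w\in[-1,1]^L$. In polynomial time, and with high probability, it returns a circuit whose expected cost is within $\varepsilon$ of the best in $\mathcal H$. For $L=2$ this is ordinary agnostic learning, by random relabelling. Neither kind of learner has to return a member of its class.

## 3 Limitations of Post-hoc Learning

All proofs are in Appendix A.

### 3.1 Deploying a Single Base Model

One can always enumerate a cover of $\mathcal R$ and fit a base model to the inputs each rejector keeps. No adaptive scheme does substantially better.

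**Theorem 1.** *Let $\mathcal R$ have finite VC dimension.*

*(a) For each $c_0$, some single-model learner is $\varepsilon$-accurate with $T=N(\varepsilon/4)$ and $n=O((d+\log T)/\varepsilon^2)$.*

*(b) Let $D$ be atomless, $L=2$, $c_0\in(0,1/2]$, $\gamma\in(0,1]$ and $d\ge2\log N(\gamma)$. Every single-model learner that is $(c_0\gamma/8)$-accurate at $c_0$ has*

$$T\ge\gamma N(\gamma)/8-1 .$$

*This holds for every $n$, even if the expert never errs.*

The proof hides one good base model among decoys, each of which splices together two candidates for that model. A fit can then test only one candidate at a time.

### 3.2 Deploying an Arbitrary Predictor

Those decoys carry information about the label, so an ensemble could exploit them. To defeat arbitrary outputs we need decoys that win almost every fit while carrying no such information. The next lemma supplies them.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $k\ge C_0$. Let $\phi_1,\dots,\phi_k:\mathcal X\to[-1,1]$ vanish on all atoms of mass above $1/k$, and satisfy $|\langle\phi_i,\phi_j\rangle|\le1/k$ for $i\ne j$. Let $L=2$, $0\le c_0\le c\le1/2$ and $d\ge C_0\log^3k$.*

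*For every post-hoc learner with $n+T\le\sqrt k/20$, there are a class $\mathcal H$ with $\log|\mathcal H|\le d$, a trainer, a model $h^*\in\mathcal H$ and an index $j^*$ such that the following holds. If*

$$\mathbb E[y\mid x]=h^*(x)\phi_{j^*}(x),\qquad m\sim\mathrm{Bernoulli}(c-c_0)\ \text{independently},$$

*then the learner's output has risk at least $c-8/\sqrt k$ with probability above $1/2$.*

Under this distribution, direct calculation gives

$$R_{c_0}(h^*,r)=c-\tfrac12\big\langle 1-r,\;\phi_{j^*}-(1-2c)\big\rangle. \tag{1}$$

Intuitively, a fit exposes $h^*$ only when its weights, multiplied by the labels, correlate with $\phi_{j^*}$. Each fit therefore acts like a statistical query about the rejector. The work lies in proving this for an exact trainer and for weights tailored to the sample.

A large $L_1$ dimension provides the required functions by duality.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for all $\mathcal R$ and $D$. Let $L=2$, $c_0\in[0,1/2]$ and $\gamma\in(0,1)$. Let $K$ be an integer with $C/\gamma^2\le K\le\mathrm{Dim}(\gamma)$, and let $d\ge C\log^3K$. Every post-hoc learner that is $(\gamma/4)$-accurate at $c_0$ has*

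$$n+T\ge\sqrt K/C .$$

The hard base class has $\log|\mathcal H|=O(\log^3K)$. Joint empirical risk minimisation solves the same instances with $O((\log^3K+\mathrm{VC}(\mathcal R))/\gamma^2)$ examples.

## 4 Post-hoc Estimators that Match Joint Training

We now give an estimator whose cost is polynomial in the $L_1$ dimension.

### 4.1 Detectors

Let $\mathcal F$ be a class of $\{0,1\}$-valued functions. An *$(\varepsilon,\alpha)$-detector of size $Q$* for $\mathcal F$ is a random list of at most $Q$ functions $g:\mathcal X\to[-1,1]$ with the following property. For each fixed $\phi:\mathcal X\to[-1,1]$,

$$\sup_{f\in\mathcal F}|\langle\phi,f\rangle|>\varepsilon\quad\Longrightarrow\quad\Pr\big(\text{some listed } g \text{ has } |\langle\phi,g\rangle|\ge\alpha\big)\ge\tfrac12 .$$

We always take $\alpha\le\varepsilon$. The class has *efficient detectors* if, for every $\varepsilon$, such a list of circuits can be drawn in polynomial time from unlabelled inputs, with $1/\alpha$ polynomial. Write $\mathcal R^\pm=\{r,1-r:r\in\mathcal R\}$.

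**Lemma 4.** *Let $\varepsilon\in(0,1)$.*

*(a) If $K=\mathrm{Dim}(\varepsilon)+1$ is finite, $\mathcal R^\pm$ has a $(3\varepsilon,\varepsilon^2/(2K^2))$-detector of size $K$.*

*(b) An agnostic SQ learner for $\mathcal R$ with accuracy $\varepsilon$, $Q$ queries and tolerance $\tau$ gives an $(\varepsilon,\min\{\tau/2,\varepsilon/4\})$-detector of size $Q+2$ for $\mathcal R^\pm$. An efficient learner gives efficient detectors.*

*(c) If $\mathcal F$ and $\mathcal F'$ have efficient detectors, so does $\{ff':f\in\mathcal F,f'\in\mathcal F'\}$.*

### 4.2 Iterated Threshold Correction

We describe the estimator for a general *routed system*. There is a finite set of actions $\mathcal A$. Each example carries rewards $z\in[0,1]^{\mathcal A}$ with $\|z\|_2^2\le Z$. Action $a$ has a known cost $\kappa_a\in[0,1]$ and incurs loss $1-z_a+c_0\kappa_a$. A router $r:\mathcal X\to[J]$ from a given class and models $h_j\in\mathcal H_j\subseteq\mathcal A^{\mathcal X}$ play the action $h_{r(x)}(x)$. Now $\mathrm{OPT}_{c_0}$ is the infimum of the risk over all these components.

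L2D is the case $J=Z=2$, with $\mathcal H_1=\mathcal H$, $\mathcal H_2=\{\perp\}$, $z_{y'}=\mathbf 1(y=y')$, $z_\perp=1-m$ and $\kappa_a=\mathbf 1(a=\perp)$.

We maintain scores $q:\mathcal X\to[0,1]^{\mathcal A}$, initially zero, and predict with

$$\bar h_c(x)\in\operatorname*{argmax}_{a\in\mathcal A}\;\{q_a(x)-c\kappa_a\}. \tag{2}$$

For L2D this is the threshold correction rule of [22]. For $g:\mathcal X\to[-1,1]$ and $h:\mathcal X\to\mathcal A$, define

$$\Gamma(g,h)=\mathbb E\big[g(x)\,(z_{h(x)}-q_{h(x)}(x))\big].$$

Let $\mathcal G$ be the multiples of $\varepsilon$ in $[0,1]$. Given an $(\varepsilon,\alpha)$-detector for the indicators $\mathbf 1(r(x)=j)$, repeat the following round.

1. Draw several independent lists from the detector. Let $G$ contain their members and the negatives of their members.
2. For each $g\in G$ and $j\in[J]$, train $h_{g,j}$ so that $\Gamma(g,h_{g,j})\ge\sup_{h\in\mathcal H_j}\Gamma(g,h)-\alpha/4$.
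3. On fresh data, estimate $\Gamma$ to within $\alpha/8$ at every pair $(g,h_{g,j})$, and at $(-1,\bar h_c)$ for every $c\in\mathcal G$.
4. If some pair $(g,h)$ has estimate at least $\alpha/2$, add $\alpha g(x)/4$ to $q_{h(x)}(x)$ and clip to $[0,1]$. Otherwise stop.

At fixed cost $c_0$, use $\bar h_c$ with $c=\varepsilon\lfloor c_0/\varepsilon\rfloor$.

**Lemma 5.** *Let $S=1+16Z/\alpha^2$, and draw $\Theta(\log(SJ/\varepsilon))$ lists per round. Suppose that, with probability at least $5/6$, steps 2 and 3 meet their guarantees throughout the first $S$ rounds. Then, with probability at least $2/3$, the procedure stops within $S$ rounds and has risk at most $\mathrm{OPT}_{c_0}+(J+3)\varepsilon$ at every $c_0\in[0,1]$.*

Combining Lemmas 4 and 5 gives the upper bound for L2D.

**Theorem 6.** *Each of the following learners returns one score function. With probability at least $2/3$, its threshold corrections have risk at most $\mathrm{OPT}_{c_0}+\varepsilon$ for all $c_0\in[0,1]$ simultaneously.*

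*(a) For all $\mathcal R$, $D$ and $L$, a post-hoc learner with $n+T\le\mathrm{poly}(\mathrm{Dim}(\varepsilon/15),d,1/\varepsilon)$.*

*(b) A polynomial-time learner, provided that over some family of marginals $\mathcal R$ has an efficient agnostic SQ learner and $\mathcal H$ has an efficient cost-sensitive learner. Here $D$ is an unknown member of the family, and $\mathcal H$ may be infinite.*

Together with Theorem 3, this yields our main result.

**Theorem 7.** *Fix $L=2$ and $c_0\in[0,1/2]$. For any sequence $(\mathcal R_p,D_p)_{p\ge1}$, the following are equivalent.*

*(a) For all $d$ and $\varepsilon$, some post-hoc learner is $\varepsilon$-accurate at $c_0$ with $n+T\le\mathrm{poly}(p,d,1/\varepsilon)$.*

*(b) $\mathrm{Dim}(\varepsilon)\le\mathrm{poly}(p,1/\varepsilon)$.*

*(c) $\mathcal R_p$ is agnostically SQ-learnable under $D_p$ with $\mathrm{poly}(p,1/\varepsilon)$ queries of inverse-polynomial tolerance, with no limit on running time.*

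### 4.3 Discussion and Extensions

**Relation to existing work.** The closest L2D result is that of Charusaie et al. [2], who bound the gap between joint learning and one particular two-stage procedure. Okati et al. [23] alternate between the components and reach a local optimum. Mozannar et al. [20] prove NP-hardness for linear pairs. Our lower bounds cover all black-box retraining procedures and need no complexity assumption.

Other work designs joint losses that avoid underfitting or are realizable-consistent [16, 18], or studies second-stage losses for frozen models [17, 25]. Theorem 6 competes with the best pair in restricted classes, with no realizability assumption or approximation-error term.

Several ingredients are known. The equivalence of (b) and (c) in Theorem 7 is a form of Feldman's characterisation of agnostic SQ learning [6]; see also [1, 4, 8]. The simulation in Lemma 4(b) comes from the same literature. The analysis of Lemma 5 follows multicalibration and loss outcome indistinguishability [13, 9]. The midpoint argument in Theorem 1 resembles hiding sets [14], and Hazan and Koren [12] proved optimisation-oracle lower bounds for online learning. Lemma 2 uses Maurey's sampling argument, as in [24], and a head–tail split of Rademacher sums, as in [19]. To our knowledge, the resulting lower bounds, the equivalence with (a) and the closure theorem below are new.

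**Cascades and other compositions.** A cascade has models $h_1,\dots,h_{t+1}$ with known costs and gates $r_1,\dots,r_t$. It uses the first model whose gate does not defer, or the last model if all gates defer. Each exit indicator is a product of gates and their complements, so Lemma 4(c) applies.

**Theorem 8.** *Fix a constant $t$ and a family of marginals. Suppose $\mathcal R_1,\dots,\mathcal R_t$ have efficient agnostic SQ learners over this family.*

*(a) If $\mathcal H_1,\dots,\mathcal H_{t+1}$ have efficient cost-sensitive learners over the family, the risk of the best jointly chosen cascade can be matched to within $\varepsilon$ in polynomial time.*

*(b) If a binary class $\mathcal F$ is efficiently agnostically learnable over the family by any algorithm, then so is*

$$\{B(f,r_1,\dots,r_t):\ f\in\mathcal F,\ r_i\in\mathcal R_i,\ B:\{0,1\}^{t+1}\to\{0,1\}\}.$$

Compositions have been studied for specific classes, recently for halfspaces [27]. Part (b) uses only the learners, but it relies on their polynomial dependence on $1/\varepsilon$.

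## 5 Results for Linear Rejectors

A common rejector is a linear head on a fixed representation. Even under Gaussian inputs, this class is on the hard side of Theorem 7.

**Corollary 9.** *Let $\mathcal R$ be the halfspaces in $\mathbb R^p$, with $p\ge3$, $D=\mathcal N(0,I_p)$ and $L=2$. Fix $c_0\in(0,1/2]$, and let $\varepsilon$ be below a sufficiently small constant depending on $c_0$. The following hold for $\varepsilon$-accurate learners at $c_0$. Each lower bound is attained with $d\le\mathrm{poly}(p,\log(1/\varepsilon))$.*

*(a) For single-model learners, $(1/\varepsilon)^{\Theta(p)}$ fits are necessary and sufficient.*

*(b) For general learners, $n+T\le p^{O(1/\varepsilon^2)}\mathrm{poly}(d)$ suffices. If $\varepsilon\ge p^{-1/4}$, then $n+T\ge p^{\Omega(1/\varepsilon^2)}$ is necessary.*

*(c) If $\varepsilon\ge1/p$, then $n+T\ge p^{\Omega(\log(1/\varepsilon))}$ is necessary even when the expert never errs.*

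Joint empirical risk minimisation needs only $O((p+d)/\varepsilon^2)$ examples. The separation does not come from the difficulty of fitting halfspaces, which our learners can do for free.

## 6 Discussion and Future Work

In the black-box model, the rejector class and the input distribution determine whether retraining can replace joint training. There are three main limitations.

First, the rejector is a function of $x$ alone. Our lower bounds do not cover methods that share trainable representations between the components, as the first stage of [22] can.

Second, Theorem 6 deploys an ensemble, and its polynomial is large. Theorem 1 shows that insisting on one model can cost exponentially more fits. The tradeoff between ensemble size and number of fits remains open.

Third, Theorem 3 uses an expert whose total expected cost is $1/2$. Corollary 9(c) shows that hardness can persist with a cheap, perfect expert, but we have no characterisation restricted to such experts.

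## A Proofs

### A.1 Proof of Theorem 1

*Proof.* (a) For each $r$ in an $(\varepsilon/4)$-cover, fit a model to the examples with $r(x)=0$. Return the pair of least empirical risk. Losses lie in $[0,2]$, so restricting to the cover costs at most $\varepsilon/2$. By Hoeffding's inequality and a union bound, with probability at least $2/3$ all empirical risks of these pairs are accurate to $\varepsilon/4$.

(b) A maximal set of rejectors with pairwise distances above $\gamma$ has at least $N(\gamma)$ members. Split the range of deferral rates into at most $5/\gamma$ intervals of length at most $\gamma/4$. One interval contains the rates $\rho_j=\mathbb Er_j$ of $k=\lceil\gamma N(\gamma)/5\rceil$ members $r_1,\dots,r_k$. The claim is trivial if $k=1$, so assume $k\ge2$.

Set $y\equiv1$, $m\equiv0$ and $h_j=1-2r_j$. Then $R_{c_0}(h_j,r_j)=c_0\rho_j$.

Take a finite $(c_0\gamma/8)$-cover $\mathcal C$ of $\mathcal R$ containing $r_1,\dots,r_k$. Since $D$ is atomless, some set $E$ contains half the mass of every cell of the partition generated by $\mathcal C$. For $i\ne j$, let $h_{ij}$ equal $h_i$ on $E$ and $h_j$ elsewhere. Let $\mathcal H_0$ consist of these decoys. Put $\mathcal H=\mathcal H_0\cup\{h_{j^*}\}$ for a uniform index $j^*$, so that $|\mathcal H|\le k^2\le N(\gamma)^2$.

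On a cell where $r_i=1$ or $r_j=1$, the decoy $h_{ij}$ errs on at least half the mass. Any $r\in\mathcal C$ is constant on that cell, so the pair $(h_{ij},r)$ pays at least $c_0$ per unit mass there. Hence

$$R_{c_0}(h_{ij},r)\ge\tfrac{c_0}2\big(\rho_i+\rho_j+\|r_i-r_j\|_1\big)>c_0(\rho_{j^*}+\gamma/4).$$

Losses now lie in $[0,1]$, so passing to a general $r\in\mathcal R$ lowers this bound by at most $c_0\gamma/8$. A successful learner must therefore output $h_{j^*}$.

With two labels, a fit minimises an affine function of $h$. Since $h_{ij}+h_{ji}=h_i+h_j$, at most one of $h_1,\dots,h_k$ can strictly beat every decoy on a given fit. Let the trainer break ties by a fixed order that lists the decoys first.

Run the learner with the trainer for $\mathcal H_0$. This run is independent of $j^*$. It agrees with the real run for all but at most $T$ values of $j^*$, and its output equals $h_{j^*}$ for at most one value. Thus $2/3\le(T+1)/k$, which gives the bound. $\square$

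### A.2 Proof of Lemma 2

We need two auxiliary results. The first says that large averages of the $\phi_j$ are small on the sample, even if they are chosen after seeing it.

**Lemma 10.** *Let the $\phi_j$ be as in Lemma 2, with $k$ sufficiently large. Let $n\le b=\lceil\sqrt k\rceil$, and write $g_B=\frac1b\sum_{j\in B}\phi_j$ for $|B|=b$. With probability at least $0.99$ over i.i.d. $x_1,\dots,x_n\sim D$,*

$$\max_{|B|=b}\ \sum_{i=1}^ng_B(x_i)^2\le C_1\log^3k,$$

*where $C_1$ is an absolute constant.*

*Proof.* Near-orthogonality gives $\|g_B\|_2^2\le1/b+1/k\le2/b$. Fix a level $\lambda=2^{-a}$ with $1\le a\le\lceil\log_2k\rceil$, and put $\ell=\lceil64\lambda^{-2}\ln k\rceil$.

Consider the sets $\{|g|>\lambda/2\}$, where $g$ is an average of $\ell$ of the $\phi_j$ with repetition allowed. Let $\mathcal S_\lambda$ contain those of mass at most $33/(b\lambda^2)$. This family does not depend on the sample and has at most $k^\ell$ members.

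A binomial variable reaches a value $w$ that is at least six times its mean with probability at most $2^{-w}$. Each set in $\mathcal S_\lambda$ contains at most $33/\lambda^2$ sample points in expectation. Taking $w=2\ell\log_2k$, every set in $\mathcal S_\lambda$ contains at most $w$ sample points, except with probability $k^{-\ell}\le1/k$. This holds at all levels with probability at least $0.99$. Fix such a sample.

Now fix $B$, and let $g$ average $\ell$ independent uniform draws from $\{\phi_j:j\in B\}$. Call $x$ *bad* if $|g(x)-g_B(x)|>\lambda/4$. By Hoeffding's inequality, each $x$ is bad with probability at most $2e^{-\ell\lambda^2/32}\le2/k^2$. Therefore

$$\mathbb E\big[\#\{i:x_i\text{ is bad}\}+k\,D(\text{bad})\big]\le2n/k^2+2/k<1 .$$

Some $g$ thus has no bad sample point and has $D(\text{bad})<1/k$. Its set $\{|g|>\lambda/2\}$ contains every sample point with $|g_B|>\lambda$. The mass of this set is at most

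$$D(|g_B|>\lambda/4)+1/k\le32/(b\lambda^2)+1/k\le33/(b\lambda^2),$$

so it belongs to $\mathcal S_\lambda$.

The points with $\lambda<|g_B|\le2\lambda$ therefore contribute at most $4\lambda^2w=O(\log^2k)$ to the sum. Points below the last level contribute at most $1$ in total. Summing over the levels proves the claim. $\square$

The second result constructs the decoys. Fix an integer $t\ge2$, and let $s=4t^2\le M$. For $u\in\mathbb R^M$, let $I$ index $s$ coordinates of largest magnitude. Put $\lambda=\min_{i\in I}|u_i|$, and let $u'$ be $u$ with the coordinates in $I$ set to zero. Define

$$v_1(u)=\frac{\operatorname{sign}(u)\,\mathbf 1_I}{\sqrt s},\qquad v_2(u)=\frac{u'}{\|u'\|_2},$$

with $\operatorname{sign}(0)=1$, and with $v_2(u)=0$ if $u'=0$.

**Lemma 11.** *There is a set $\mathcal H_0\subseteq\{\pm1\}^M$ with $\log|\mathcal H_0|=O(t^2+\log M)$ such that, for all $u\in\mathbb R^M$ and $h\in\{\pm1\}^M$,*

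$$v_1(u)\cdot h\le t\ \text{ and }\ v_2(u)\cdot h\le t\quad\Longrightarrow\quad u\cdot h\le\max_{\sigma\in\mathcal H_0}u\cdot\sigma .$$

*Proof.* The first condition forces $h$ to disagree with $\operatorname{sign}(u)$ on at least $(s-t\sqrt s)/2=t^2$ coordinates of $I$. With the second condition, this gives

$$u\cdot h\le\theta(u):=\sum_{i\in I}|u_i|-2\lambda t^2+t\|u'\|_2 .$$

We claim that a uniform $\sigma\in\{\pm1\}^M$ satisfies $u\cdot\sigma\ge\theta(u)$ with probability at least $\delta=(2e)^{-s}/4$. It matches the signs on $I$ with probability $2^{-s}$. It remains to bound the independent event $u'\cdot\sigma\ge t\|u'\|_2-2\lambda t^2$.

If $\|u'\|_2\le2\lambda t$, this event has probability at least $1/2$ by symmetry.

Otherwise $\nu=2tu'/\|u'\|_2$ lies in $[-1,1]^M$. Under the product law on $\{\pm1\}^M$ with mean $\nu$, the sum $u'\cdot\sigma$ has mean $2t\|u'\|_2$ and variance at most $\|u'\|_2^2$. By Chebyshev's inequality, the event has probability at least $1/2$ under that law. Its density relative to the uniform law has second moment $\prod_i(1+\nu_i^2)\le e^s$. By Cauchy–Schwarz, the uniform probability of the event is at least $e^{-s}/4$. This proves the claim.

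Halfspaces in $\mathbb R^M$ have VC dimension $M+1$. By the net theorem [11], some set of $O((M/\delta)\log(M/\delta))$ points of the cube meets every halfspace of uniform measure at least $\delta$. Take this set as $\mathcal H_0$. $\square$

*Proof of Lemma 2.* **Construction.** Make each atom of mass above $1/k$ its own *heavy* cell. Greedily partition the rest of $\mathcal X$ into at most $k+1$ *light* cells, each of mass at most $2/k$. Add empty cells to reach $M=3k$. Identify $\{\pm1\}^M$ with the classifiers that are constant on cells.

Choose an integer $t=O(\log^{3/2}k)$ with $t^2\ge\max\{4C_1\log^3k,\,8\ln k\}$. For large $k$ we have $4t^2\le M$, so Lemma 11 supplies $\mathcal H_0$. Draw $h^*\in\{\pm1\}^M$ and $j^*\in[k]$ uniformly and independently. Set $\mathcal H=\mathcal H_0\cup\{h^*\}$, which has $\log|\mathcal H|=O(\log^3k)$. The trainer breaks ties by a fixed order of $\mathcal H_0$, followed by $h^*$.

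**The posterior.** Two sample points share a light cell with probability at most $n^2/k\le1/400$. Condition on inputs for which this does not happen and the conclusion of Lemma 10 holds.

Given $j^*$, the labels are independent fair signs. On light cells this is because the values $h^*(x_i)$ are independent fair signs. On heavy cells it is because $\phi_{j^*}$ vanishes. So $j^*$ remains uniform given the whole sample.

Given the sample and $j^*=j$, Bayes' rule shows that the coordinates of $h^*$ are independent. Their mean vector $\mu^j$ equals $y_i\phi_j(x_i)$ on a light cell containing $x_i$, and is zero on all other cells.

**One direction.** Let $v$ satisfy $\|v\|_2\le1$ and be determined by the sample and the learner's coins. Fewer than $b=\lceil\sqrt k\rceil$ indices $j$ have $v\cdot\mu^j>t/2$. Otherwise, averaging over a set $B$ of $b$ such indices would give

$$t^2/4<\Big\|\frac1b\sum_{j\in B}\mu^j\Big\|_2^2=\sum_ig_B(x_i)^2\le C_1\log^3k,$$

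contradicting the choice of $t$. Hoeffding's inequality also gives $\Pr(v\cdot(h^*-\mu^{j^*})>t/2)\le e^{-t^2/8}\le1/k$. Hence

$$\Pr(v\cdot h^*>t)\le b/k\le2/\sqrt k. \tag{3}$$

**Coupling.** Each fit maximises $u\cdot h$ for some $u\in\mathbb R^M$. Consider the *ideal run*, which uses the same sample and coins but the trainer for $\mathcal H_0$. Its vectors $u$ and its output depend only on the sample and the coins.

Apply (3) to $v_1(u)$ and $v_2(u)$ for each of its fits. By Lemma 11, except with probability $4T/\sqrt k\le1/5$, the model $h^*$ never strictly beats $\mathcal H_0$. The real and ideal runs then coincide.

**The ideal output.** Encode the output as $f:\mathcal X\to\{-1,0,1\}$, with $0$ meaning deferral. Since $c\le1/2$, its risk is at least $c-\frac12\langle f,h^*\phi_{j^*}\rangle$.

Heavy cells contribute nothing to this inner product. Sampled light cells contribute at most $2n/k$. Given the sample, the coins and $j^*$, the other cells contribute a sum with mean zero and variance at most $2/k$. By Chebyshev's inequality, the inner product is at most

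$$2n/k+10\sqrt{2/k}\le16/\sqrt k$$

with probability at least $0.99$.

The failure probabilities sum to at most $1/400+0.01+1/5+0.01<1/2$. Averaging over $(h^*,j^*)$ gives a fixed instance with the stated property. $\square$

### A.3 Proof of Theorem 3

We use $L_1$–$L_\infty$ duality. If $V\subseteq L_1(D)$ is finite-dimensional and $f\in L_1(D)$, then some $\phi:\mathcal X\to[-1,1]$ is orthogonal to $V$ and has $\langle\phi,f\rangle=\operatorname{dist}_{L_1}(f,V)$.

*Proof.* Put $k=\lfloor K/2\rfloor$. Let $V_0$ be spanned by the constant function and the indicators of atoms of mass above $1/k$. Then $\dim V_0\le k$.

For $j=1,\dots,k$, the space $V_{j-1}=V_0+\operatorname{span}(\phi_1,\dots,\phi_{j-1})$ has dimension less than $K$. So some $r_j\in\mathcal R$ is at distance more than $\gamma$ from it. The same holds for $1-r_j$, because $V_{j-1}$ contains the constants. Duality gives $\phi_j\perp V_{j-1}$ with $|\phi_j|\le1$ and $\langle\phi_j,1-r_j\rangle>\gamma$.

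These functions are orthogonal and vanish on heavy atoms. Apply Lemma 2 with $c=1/2$. By (1), $\mathrm{OPT}_{c_0}<1/2-\gamma/2$. For large $C$ we have $8/\sqrt k\le\gamma/4$. So a learner with $n+T\le\sqrt k/20$ has excess risk above $\gamma/4$ with probability above $1/2$. $\square$

### A.4 Proof of Lemma 4

*Proof.* (a) Adding the constants to an optimal space gives a space $V$, of dimension at most $K$, within distance $\varepsilon$ of every member of $\mathcal R^\pm$. By Auerbach's lemma, $V$ has a basis $(b_i)$ with $\|b_i\|_1=1$ in which each $v\in V$ has coefficients of magnitude at most $\|v\|_1$.

Let $E=\{\sum_i|b_i|\le K/\varepsilon\}$. Markov's inequality gives $D(E^c)\le\varepsilon$. List the functions $g_i=(\varepsilon/K)b_i\mathbf 1_E$, which take values in $[-1,1]$.

For $f\in\mathcal R^\pm$, choose $v\in V$ with $\|f-v\|_1\le\varepsilon$. Then $\|v\|_1\le2$ and $\|f-v\mathbf 1_E\|_1\le2\varepsilon$. The function $v\mathbf 1_E$ is a combination of the $g_i$ with total absolute weight at most $2K^2/\varepsilon$. If $|\langle\phi,f\rangle|>3\varepsilon$, then $|\langle\phi,v\mathbf 1_E\rangle|>\varepsilon$, and so some $|\langle\phi,g_i\rangle|\ge\varepsilon^2/(2K^2)$.

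(b) Write each query as $\psi(x,b)=\psi_0(x)+b\,g(x)$, with $|\psi_0|,|g|\le1$. Run the learner, answering each query with an empirical estimate of $\mathbb E\psi_0$ on fresh unlabelled inputs. With polynomially many inputs, all estimates are accurate to $\tau/2$ with probability at least $5/6$. List the functions $g$, the learner's output $f$ and the constant $1$.

Suppose $\phi$ has absolute correlation above $\varepsilon$ with $r$ or $1-r$. If $|\langle\phi,1\rangle|\ge\varepsilon/4$, the constant detects it. Otherwise, after possibly negating $\phi$, we have $\langle\phi,r\rangle>3\varepsilon/4$, and hence $\langle\phi,2r-1\rangle>5\varepsilon/4$.

Consider labels with $\mathbb E[b\mid x]=\phi(x)$. Define a valid oracle that gives our answer whenever it is within tolerance, and the exact answer otherwise. With probability at least $1/2$, the learner succeeds against this oracle and all our estimates are accurate.

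On that event there are two cases. Either some listed query has $|\langle\phi,g\rangle|\ge\tau/2$, or all our answers were valid. In the second case the two runs coincide, so $\langle\phi,f\rangle>\varepsilon/4$.

(c) Draw an $(\varepsilon,\alpha)$-detector for $\mathcal F$ and, independently, an $(\alpha/2,\alpha')$-detector for $\mathcal F'$. List all products $gg'$.

Suppose $|\langle\phi,ff'\rangle|>\varepsilon$. Apply the first detector to $\phi f'$. With probability at least $1/2$, it contains $g$ with $|\langle\phi g,f'\rangle|\ge\alpha$. Now apply the second detector to $\phi g$. With conditional probability at least $1/2$, it contains $g'$ with $|\langle\phi,gg'\rangle|\ge\alpha'$. Three independent repetitions raise the success probability above $1/2$. All parameters remain polynomial. $\square$

### A.5 Proof of Lemma 5

*Proof.* Work on the event that steps 2 and 3 meet their guarantees. An update uses a pair with $\Gamma\ge3\alpha/8$. Clipping cannot increase the distance to $z$, so $\mathbb E\|z-q\|_2^2$ falls by at least

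$$2\cdot\frac\alpha4\cdot\frac{3\alpha}8-\frac{\alpha^2}{16}\ge\frac{\alpha^2}{16}.$$

This quantity starts at no more than $Z$, so there are at most $S$ rounds.

For each $c\in\mathcal G$, fix a system $(r^c,h^c_1,\dots,h^c_J)$ with risk at most $\mathrm{OPT}_c+\varepsilon$. In each round define

$$\phi_j^c(x)=\mathbb E\big[z_{h^c_j(x)}-q_{h^c_j(x)}(x)\,\big|\,x\big]\in[-1,1].$$

These functions are fixed before the round's lists are drawn. By a union bound, the following holds with probability at least $5/6$, for every round, $c$ and $j$. If $|\langle\phi^c_j,\mathbf 1(r^c=j)\rangle|>\varepsilon$, then some $g\in G$ has $\Gamma(g,h_j^c)=\langle\phi_j^c,g\rangle\ge\alpha$.

At termination, every tested pair has $\Gamma\le5\alpha/8$. Step 2 then gives $\Gamma(g,h)\le7\alpha/8$ for all $g\in G$ and $h\in\mathcal H_j$. Consequently

$$|\langle\phi^c_j,\mathbf 1(r^c=j)\rangle|\le\varepsilon\quad\text{for all }c\in\mathcal G,\ j\in[J]. \tag{4}$$

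Let $R_c^q$ denote risk with $q(x)$ in place of $z$. Then

$$R_c(\bar h_c)\le R^q_c(\bar h_c)+\varepsilon\le R^q_c(r^c,h^c)+\varepsilon\le R_c(r^c,h^c)+(J+1)\varepsilon\le\mathrm{OPT}_c+(J+2)\varepsilon .$$

The first inequality uses $\Gamma(-1,\bar h_c)\le\alpha\le\varepsilon$. The second holds because (2) minimises $R_c^q$ pointwise. The third sums (4) over $j$.

Raising the cost from $c$ to $c_0$ increases the risk by at most $\varepsilon$ and does not decrease the optimum. $\square$

### A.6 Proofs of Theorems 6, 7 and 8

*Proof of Theorem 6.* Step 2 is cost-sensitive learning under the marginal $D$, with costs $w(a)=-g(x)(z_a-q_a(x))\in[-1,1]$.

For (a), implement it by one fit on fresh examples. By Hoeffding's inequality and a union bound over $\mathcal H$, steps 2 and 3 need $O(d/\alpha^2)$ examples per round, up to logarithmic factors. Lemma 4(a), applied at scale $\varepsilon/15$, gives a detector with accuracy $\varepsilon/5$. Lemma 5 with $J=Z=2$ completes the proof.

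For (b), use Lemma 4(b), and implement step 2 with the given learner. The scores can be evaluated by replaying the polynomially many updates in order. Every step therefore takes polynomial time. $\square$

*Proof of Theorem 7.* Theorem 6(a) gives (b)$\Rightarrow$(a). The same proof with the detector of Lemma 4(b) gives (c)$\Rightarrow$(a).

For (a)$\Rightarrow$(b), take any integer $K$ with $C/\gamma^2\le K\le\mathrm{Dim}(\gamma)$. Theorem 3 with $d=C\log^3K$ gives $\sqrt K\le\mathrm{poly}(p,\log K,1/\gamma)$. Hence $K\le\mathrm{poly}(p,1/\gamma)$.

For (b)$\Rightarrow$(c), run the procedure of §4.2 with the detector of Lemma 4(a). Use actions $\pm1$, rewards $z_a=\mathbf 1(a=b)$, costs $\kappa=0$, routers from $\mathcal R_p$ and one constant model in each branch. Step 2 is then vacuous. The data enter only through step 3, whose estimates are statistical queries of tolerance $\alpha/8$. $\square$

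*Proof of Theorem 8.* By Lemma 4(b,c), products of at most $t$ functions, taken from the classes $\mathcal R_i^\pm$, have efficient detectors.

For (a), these products include all exit indicators. Take the actions to be pairs (exit, label), and apply Lemma 5 with $J=t+1$.

For (b), route by the vector $(r_1(x),\dots,r_t(x))$, so that $J=2^t$. Each branch indicator is again such a product. On each branch, $B(f,r_1,\dots,r_t)$ equals one of $0$, $1$, $f$ or $1-f$. The class of all these functions is efficiently agnostically learnable: run the learner for $\mathcal F$ on the labels and on their complements, then validate against the constants. Apply Lemma 5 with this class in every branch, $z_a=\mathbf 1(a=y)$ and $\kappa=0$. $\square$

### A.7 Proof of Corollary 9

*Proof.* (a) Two homogeneous halfspaces at angle $\vartheta$ have $L_1$ distance $\vartheta/\pi$. Sphere packing gives $N(\gamma)\ge(a_1/\gamma)^{p-1}$, and Haussler's bound [10] gives $N(\gamma)\le(a_2/\gamma)^{p+1}$, for absolute constants $a_1,a_2>0$. Apply Theorem 1, with $\gamma=8\varepsilon/c_0$ for the lower bound.

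For (b) we use two published facts about the standard Gaussian on $\mathbb R$. Every threshold function is within $L_1$ distance $O(\ell^{-1/2})$ of a polynomial of degree $\ell$ [3]. The threshold at zero is at distance $\Omega(\ell^{-1/2})$ from all such polynomials [7, 4]. The first fact gives $\mathrm{Dim}(\varepsilon)\le p^{O(1/\varepsilon^2)}$, and Theorem 6(a) then gives the upper bound.

Both remaining lower bounds use the standard hidden-direction construction [4, 5]. Let $\ell\le\sqrt p$, and let $\phi:\mathbb R\to[-1,1]$ be orthogonal to all polynomials of degree at most $\ell$. Put $k=\lfloor p^{\ell/8}\rfloor$.

Two random unit vectors have inner product exceeding $p^{-1/8}$ in magnitude with probability at most $2\exp(-p^{3/4}/2)$. A union bound gives unit vectors $u_1,\dots,u_k$ with $|u_i\cdot u_j|\le p^{-1/8}$ for $i\ne j$. Set $\phi_j(x)=\phi(u_j\cdot x)$. The Hermite expansion of $\phi$ gives

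$$|\langle\phi_i,\phi_j\rangle|\le|u_i\cdot u_j|^{\ell+1}\le1/k .$$

So Lemma 2 applies, with $d=O(\log^3k)\le\mathrm{poly}(p)$.

(b) Choose $\ell=\lfloor a_3/\varepsilon^2\rfloor$ for a small constant $a_3\le1$, so that $\ell\le\sqrt p$. By the second fact and duality, we may take $\phi$ with $\langle\phi,\mathbf 1(\cdot>0)\rangle>4\varepsilon$. With $c=1/2$, equation (1) gives $\mathrm{OPT}_{c_0}<1/2-2\varepsilon$. For small $\varepsilon\ge p^{-1/4}$ we also have $8/\sqrt k\le\varepsilon$. An accurate learner therefore needs $n+T>\sqrt k/20=p^{\Omega(1/\varepsilon^2)}$.

(c) Choose $\ell=\lfloor\log_9(c_0/(12\varepsilon))\rfloor$, which is at most $\sqrt p$. Put $\eta=9^{-\ell}/4\ge3\varepsilon/c_0$, and let $A$ be the indicator of a half-line of Gaussian mass $\eta$.

Let $v$ be a polynomial of degree at most $\ell$. Gaussian hypercontractivity gives $\|v\|_4\le3^{\ell/2}\|v\|_2$, and Hölder's inequality then gives $\|v\|_2\le3^\ell\|v\|_1$. Thus $\mathbb E[A|v|]\le\sqrt\eta\,\|v\|_2\le\|v\|_1/2$, and

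$$\|A-v\|_1\ge\eta-\mathbb E[A|v|]+\mathbb E[(1-A)|v|]\ge\eta .$$

The distance from $A$ to these polynomials is therefore exactly $\eta$. Duality gives $\phi$ with $\langle\phi,A\rangle=\eta$.

Apply Lemma 2 with $c=c_0$, so that the expert never errs. Equation (1), with $1-r(x)=A(u_{j^*}\cdot x)$, gives

$$\mathrm{OPT}_{c_0}\le c_0-c_0\eta\le c_0-3\varepsilon .$$

For small $\varepsilon\ge1/p$ we have $8/\sqrt k\le\varepsilon$. An accurate learner therefore needs $n+T>\sqrt k/20=p^{\Omega(\log(1/\varepsilon))}$. $\square$
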